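\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\newcommand{\tr}{{\rm tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the loss expansion for a non-parametric shrinkage mean estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Tong, Cao and Miao that their shrinkage estimator of a high-dimensional mean has a loss close to the best linear risk. The estimator lies on the line through two vertices of a triangle whose third vertex is the true mean. Stewart's identity for this triangle yields an exact three-term formula for the loss, and Chebyshev's inequality completes the argument. Under the original assumptions, the resulting remainder is smaller than the original one and tends to zero uniformly in the mean and the sample size.

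\textit{Keywords:} High-dimensional data; Quadratic loss; Shrinkage estimator; Stewart's identity.
\end{abstract}

\section{Introduction}

\noindent
In gene expression studies and similar applications, a mean vector $\mu$ with thousands of coordinates must be estimated from a few observations. Shrinking the sample mean, in the manner of \citet{js}, can reduce the error considerably. The classical theory, however, assumes normal data and a covariance matrix that is known or has an invertible estimate. These assumptions are hard to justify when the dimension $p$ exceeds the sample size $n$.

\citet{wang} constructed a shrinkage estimator that needs neither assumption. Their main result, Theorem 3.2 of that paper, states that its normalized loss equals the risk of the best linear rule up to an error $O_p(p^{-1/2}+\sqrt{n\mu'\mu}/p)$. The proof has four stages. It computes the variances of four statistics, transfers the errors to two estimated coefficients, bounds the variance of the loss of the best linear rule, and expands the difference between the two losses. We know of no other proof of this theorem. Later work on related estimators uses random matrix theory \citep{bodnar}, Stein's method \citep{fathi} or concentration inequalities \citep{blanchard}. Earlier, \citet{li} showed that the loss of a Stein estimate can be assessed consistently and uniformly in the mean.

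In this paper we replace the four stages by one exact formula for the loss. The underlying picture, a triangle that is nearly right-angled in high dimensions, is due to \citet{stein}; see also \citet{beran} and \citet{brown}. The closest argument is that of \citet{srinath}, who find the limiting loss of James--Stein type estimators from the side lengths of such a triangle, for normal data with known scalar covariance. Our observation is that, for the weight of \citet{wang}, the side opposite $\mu$ cancels from Stewart's identity. One of the three remaining terms carries the limit, and the other two are small whatever the value of $\mu$. This also removes $\mu'\mu$ from the error bound.

Section 2 sets up the model and the triangle. Section 3 states the exact formula, the main theorem and their consequences. Section 4 concludes, and the Appendix contains the proofs. No result of the papers cited above is assumed.

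\section{Methodology}

\noindent
As in \citet{wang}, we observe
\begin{equation}\label{data}
X_k=\mu+\Sigma_p^{1/2}\epsilon_k,\qquad k=1,\dots,n,\quad n\ge2,
\end{equation}
where $\Sigma_p$ is positive definite and the $np$ entries of $\epsilon_1,\dots,\epsilon_n$ are i.i.d.\ with mean zero, variance one and a fixed fourth moment $\kappa<\infty$. Write $\bar X$ for the sample mean, $S_n=\sum_k(X_k-\bar X)(X_k-\bar X)'/(n-1)$ and $e=(1,\dots,1)'$. For a known positive definite matrix $Q$, put
\[
g=\frac{e'Q\mu}{e'Qe},\qquad \pi_1=\frac1n\tr(Q\Sigma_p),\qquad \pi_2=(\mu-ge)'Q(\mu-ge).
\]
The loss of an estimator $\delta$ is $L_Q(\delta)=(\delta-\mu)'Q(\delta-\mu)/\pi_1$. All lengths and projections below refer to the inner product
\[
\ip xy=x'Qy/\pi_1,\qquad\text{so that}\qquad L_Q(\delta)=\|\delta-\mu\|^2 .
\]

Let $u=e/\|e\|$, let $G=\ip{\bar X}{u}u$ be the projection of $\bar X$ on $e$, and set
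\[
z=\bar X-\mu,\qquad h=\ip zu,\qquad \theta=\mu-ge,\qquad s=\|\theta\|^2=\pi_2/\pi_1 .
\]
Then $\theta\perp u$, $G-\mu=hu-\theta$ and $\bar X-G=\theta+(z-hu)$. The triangle with vertices $\mu$, $\bar X$ and $G$ therefore has the squared sides $\|z\|^2$,
\begin{equation}\label{sides}
\|G-\mu\|^2=s+h^2,\qquad \|\bar X-G\|^2=s+2\ip\theta z+\|z\|^2-h^2 .
\end{equation}
Stewart's identity says that, for all real $a$ and $b$ with $a+b=1$,
\begin{equation}\label{stewart}
\|a\bar X+bG-\mu\|^2=a\|\bar X-\mu\|^2+b\|G-\mu\|^2-ab\|\bar X-G\|^2 .
\end{equation}
To check it, expand both sides in $\bar X-\mu$ and $G-\mu$, and use $a-ab=a^2$ and $b-ab=b^2$. The identity holds for each sample, so the weights may depend on the data.

For comparison, a rule $\alpha\bar X+\beta e$ with non-random coefficients has risk $\alpha^2+(1-\alpha)^2s+\{\beta-(1-\alpha)g\}^2\|e\|^2$. The minimum is attained at
\[
\alpha^*=\frac{s}{1+s}=\frac{\pi_2}{\pi_1+\pi_2},\qquad \beta^*=(1-\alpha^*)g,
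\]
and equals $\alpha^*$, as found in Theorem 2.1 of \citet{wang}.

\section{The loss of the data-driven shrinkage estimator}

\noindent
The estimator of \citet{wang} is $\hat\mu^*=\hat\alpha^*\bar X+\hat\beta^*e$, where
\[
\hat\alpha^*=\frac{Y_{1,n}-Y_{3,n}}{Y_{1,n}+Y_{2,n}-Y_{3,n}},\qquad
\hat\beta^*=(1-\hat\alpha^*)Y_{4,n},
\]
and
\begin{align*}
Y_{1,n}&=\frac{\sum_{i\ne j}X_i'QX_j}{p(n-1)},&
Y_{2,n}&=\frac1{np}\sum_{k=1}^nX_k'QX_k-\frac{Y_{1,n}}n,\\
Y_{3,n}&=\frac{\sum_{i\ne j}e'QX_iX_j'Qe}{p(n-1)e'Qe},&
Y_{4,n}&=\frac{e'Q\bar X}{e'Qe}.
\end{align*}
If the denominator of $\hat\alpha^*$ vanishes, the coefficients may be given any values; we shall see that the probability of this event tends to zero. We work instead with the three non-negative quantities
\[
T=\frac{\tr(QS_n)}{\tr(Q\Sigma_p)},\qquad
R=\frac{e'QS_nQe}{e'Qe\;\tr(Q\Sigma_p)},\qquad
D=\|\bar X-G\|^2+R .
\]
The first theorem is purely algebraic. It shows that $\hat\mu^*$ shrinks $\bar X$ toward the weighted grand mean $G$, in the manner of \citet{lindley}, and it evaluates the loss.

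\begin{thm}\label{exact}
The denominator of $\hat\alpha^*$ is non-zero if and only if $D>0$. In that case, with $a=\hat\alpha^*$ and $b=1-a$, we have $\hat\mu^*=a\bar X+bG$, $b=T/D$ and
\begin{equation}\label{key}
L_Q(\hat\mu^*)=bs+a\,(\|z\|^2-T)+b\,(h^2+aR).
\end{equation}
\end{thm}

For the asymptotic results we keep the original regularity condition.

\begin{asp}\label{con}
The eigenvalues of $\Sigma_p$ and $Q$ lie in $[c_0^{-1},c_0]$ for a fixed constant $c_0$.
\end{asp}

The symbol $O_p$ refers to $p\to\infty$ along an arbitrary sequence of models (\ref{data}). Thus $n$ may be fixed or may grow at any rate, and $\mu$ is unrestricted.

\begin{thm}\label{main}
Under Assumption \ref{con},
\[
L_Q(\hat\mu^*)=\frac{\pi_2}{\pi_1+\pi_2}\Big\{1+O_p\Big(\frac1{\sqrt p}\Big)\Big\}+O_p\Big(\frac1p\Big).
\]
In particular, $L_Q(\hat\mu^*)=\pi_2/(\pi_1+\pi_2)+O_p(p^{-1/2})$.
\end{thm}

This contains Theorem 3.2 of \citet{wang}, where the remainder is $O_p(p^{-1/2}+\sqrt{n\mu'\mu}/p)$. The rates in their Theorem 3.1, on which the original proof is built, come out as a by-product.

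\begin{cor}\label{rates}
Under Assumption \ref{con}, with $r=\sqrt{n\mu'\mu}/p$,
\begin{align*}
Y_{1,n}&=\tfrac np\,\mu'Q\mu+O_p(p^{-1/2}+r),&
Y_{2,n}&=\tfrac1p\tr(Q\Sigma_p)+O_p((np)^{-1/2}),\\
Y_{3,n}&=\tfrac np\,g^2e'Qe+O_p(p^{-1}+r),&
Y_{4,n}&=g+O_p((np)^{-1/2}),\\
\hat\alpha^*&=\alpha^*+O_p(p^{-1/2}),&
\hat\beta^*&=\beta^*+O_p((np)^{-1/2}+\sqrt{\mu'\mu}/p).
\end{align*}
\end{cor}

The last rate implies the original one, because
$2\sqrt{\mu'\mu}/p\le(np)^{-1/2}+\sqrt n\,\mu'\mu/p^{3/2}$.
Finally, the relative improvement over the sample mean considered by \citet{wang} is ${\rm PRIAL}=1-L_Q(\hat\mu^*)$. Theorem \ref{main} determines it at once.

\begin{cor}\label{prial}
Let $s_n=n\pi_2/p$ and $t_p=\tr(Q\Sigma_p)/p$. Under Assumption \ref{con}, $c_0^{-2}\le t_p\le c_0^2$ and
\[
{\rm PRIAL}=\frac{t_p}{t_p+s_n}+O_p(p^{-1/2}).
\]
Hence ${\rm PRIAL}$ converges in probability to $1$ if $s_n\to0$, to $t/(t+C_0)$ if $s_n\to C_0$ and $t_p\to t$, and to $0$ if $s_n\to\infty$.
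\end{cor}

\section{Conclusion}

\noindent
The loss expansion of \citet{wang} follows from formula (\ref{key}) and two variance bounds, one for a linear form and one for a quadratic form. The proof needs no variance formula for a $U$-statistic, no rate for $\hat\beta^*$ and no comparison with the realized loss of the best linear rule. Assumption \ref{con} enters it only through the size of $\rho=\lambda_{\max}(Q\Sigma_p)/\tr(Q\Sigma_p)$. Theorem \ref{main} therefore holds without that assumption, with $1/\rho$ in place of $p$, whenever $\rho\to0$.

Both remainders in Theorem \ref{main} are needed, even for normal data with $Q=\Sigma_p=I_p$. If $s=0$, then $L_Q(\hat\mu^*)\ge\ip{\hat\mu^*-\mu}{u}^2=h^2$, and $ph^2$ is $\chi^2_1$. If $s=p^2$, then $\|\hat\mu^*-\bar X\|\le T/\sqrt D=O_p(1/p)$ by (\ref{quad}) and (\ref{den}) below. Since $p\|z\|^2$ is $\chi^2_p$, the variable $\sqrt p\,\{L_Q(\hat\mu^*)-\alpha^*\}$ then converges in distribution to $N(0,2)$.

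\section*{Appendix: Proofs of the Theorems}

\subsection*{A.1. Proof of Theorem \ref{exact}}

\noindent
We use two identities familiar from high-dimensional tests for means \citep{bai,chen}:
\[
\sum_kX_kX_k'=n\bar X\bar X'+(n-1)S_n,\qquad
\frac1{n-1}\sum_{i\ne j}X_iX_j'=n\bar X\bar X'-S_n .
\]
The first restates the definition of $S_n$, and subtracting it from $\sum_{i,j}X_iX_j'=n^2\bar X\bar X'$ gives the second. With $t_p=\tr(Q\Sigma_p)/p$, substitution yields
\begin{equation}\label{Y}
Y_{1,n}=t_p(\|\bar X\|^2-T),\quad Y_{2,n}=t_pT,\quad
Y_{3,n}=t_p(\|G\|^2-R),\quad Y_{4,n}e=G .
\end{equation}
Since $\|\bar X\|^2-\|G\|^2=\|\bar X-G\|^2$, the denominator of $\hat\alpha^*$ is $t_pD$. For $D>0$ it follows that $b=T/D$ and $\hat\mu^*=a\bar X+bG$. In particular $b\|\bar X-G\|^2=T-bR$, so (\ref{sides}) and (\ref{stewart}) give
\[
L_Q(\hat\mu^*)=a\|z\|^2+b(s+h^2)-a(T-bR),
\]
which is (\ref{key}). \hfill$\Box$

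\subsection*{A.2. Proof of Theorem \ref{main}}

\noindent
The matrix $A=\Sigma_p^{1/2}Q\Sigma_p^{1/2}/\tr(Q\Sigma_p)$ is positive definite, with trace one and largest eigenvalue $\rho\le c_0^4/p$. Hence $\tr(A^2)\le\rho$. We first derive the two variance bounds. Both are standard, and versions of them also underlie the original proof.

\smallskip
\noindent\textit{Linear forms.}
Since $Q^{1/2}\Sigma_pQ^{1/2}/(n\pi_1)$ has the same eigenvalues as $A$, every non-random vector $v$ satisfies
$E\ip vz^2=v'Q\Sigma_pQv/(n\pi_1^2)\le\rho\|v\|^2$.
Also $ER=Eh^2$, because $ES_n=\Sigma_p$. Taking $v=\theta$ and $v=u$, we obtain from Markov's inequality
\begin{equation}\label{lin}
\ip\theta z=O_p(\sqrt{s/p}),\qquad h^2=O_p(1/p),\qquad R=O_p(1/p).
\end{equation}

\noindent\textit{Quadratic forms.}
Let $w$ have independent entries with mean zero, variance one and fourth moment at most $\kappa+3$. The summands in
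\[
w'Aw-1=\sum_iA_{ii}(w_i^2-1)+2\sum_{i<j}A_{ij}w_iw_j
\]
are centered and uncorrelated, so $E(w'Aw-1)^2\le(\kappa+2)\tr(A^2)\le(\kappa+2)\rho$. This applies to each $\epsilon_k$. It also applies to $w=n^{-1/2}\sum_k\epsilon_k$, whose entries have fourth moment $3+(\kappa-3)/n$ and for which $w'Aw=\|z\|^2$. By the definition of $S_n$,
\[
(n-1)(T-1)=\sum_{k=1}^n(\epsilon_k'A\epsilon_k-1)-(\|z\|^2-1),
\]
where the sum has $n$ independent centered terms. Chebyshev's inequality gives
\begin{equation}\label{quad}
\|z\|^2=1+O_p(p^{-1/2}),\qquad T=1+O_p((np)^{-1/2}).
\end{equation}

\noindent\textit{The loss.}
By (\ref{sides}), (\ref{lin}), (\ref{quad}) and $2\sqrt s\le1+s$,
\begin{equation}\label{den}
\frac D{1+s}=1+\frac{2\ip\theta z+(\|z\|^2-1)-h^2+R}{1+s}=1+O_p(p^{-1/2}).
\end{equation}
Thus $P(D>0)\to1$, and $b=T/D$ gives
\begin{equation}\label{weights}
b=\frac{1+O_p(p^{-1/2})}{1+s},\qquad a=\alpha^*+O_p(p^{-1/2}).
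\end{equation}
The three terms of (\ref{key}) are therefore, in order,
\[
\alpha^*\{1+O_p(p^{-1/2})\},\qquad
\{\alpha^*+O_p(p^{-1/2})\}\,O_p(p^{-1/2}),\qquad O_p(1/p).
\]
Adding them proves the theorem. \hfill$\Box$

\subsection*{A.3. Proof of Corollary \ref{rates}}

\noindent
The rates for $Y_{2,n}=t_pT$ and $\hat\alpha^*=a$ are in (\ref{quad}) and (\ref{weights}). For the others, (\ref{Y}) and $G=ge+hu$ give
\begin{align*}
Y_{1,n}/t_p-\|\mu\|^2&=2\ip\mu z+\|z\|^2-T,& Y_{4,n}-g&=h/\|e\|,\\
Y_{3,n}/t_p-\|ge\|^2&=2\ip{ge}z+h^2-R,& \hat\beta^*-\beta^*&=bh/\|e\|+(\alpha^*-a)g .
\end{align*}
Under Assumption \ref{con}, $\|ge\|^2\le\|\mu\|^2\le c_0^3n\mu'\mu/p$ and $\|e\|^2\ge n/c_0^3$. Hence $g=O(\sqrt{\mu'\mu/p})$, and the bound for linear forms shows that $\ip\mu z$ and $\ip{ge}z$ are $O_p(r)$. The four rates now follow from (\ref{lin}), (\ref{quad}) and (\ref{weights}). \hfill$\Box$

\end{document}
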